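# How deep must multi $Q$-learning look ahead with a neural network?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the lookahead depth that multi $Q$-learning needs in order to converge with non-linear function approximation. With linear features, a depth logarithmic in the conditioning of the problem makes the projected multi-Bellman operator contractive. For ReLU networks with $L$ layers and $k$ trainable parameters kept in a ball, we show that the worst-case depth is $kL/\log(1/\gamma)$, up to logarithmic terms. The upper bound holds with high probability under a small random perturbation of the rewards. It requires no realizability, width or rank condition. It grows only logarithmically with the number of states and does not depend on the sampling distribution. For the lower bound, we construct a network on a seven-state problem. For most rewards, and from every initialization in the unit ball, the algorithm oscillates unless the depth has this order.

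## 1 Introduction

$Q$-learning regresses a value function onto targets computed from that same function. With function approximation, this feedback can prevent convergence. Carvalho et al. (2023) weaken the feedback by replacing the Bellman operator $\mathbf H$ with its power $\mathbf H^n$. For linear features, they show that the projection of $\mathbf H^n$ is a contraction once
$$n>\frac{\log(\sigma_{\max}\phi_{\max}^2/\mu_{\min})}{\log(1/\gamma)}.$$
Here $\phi_{\max}$ bounds the features, $\sigma_{\max}$ is the norm of their inverse covariance, and $\mu_{\min}$ is the smallest sampling probability. They leave non-linear approximation for future work.

We ask what replaces this formula for a network: **how many steps of lookahead does each parameter, and each layer, cost?**

The linear argument gives no indication. Projection onto a non-convex class can be discontinuous, and the covariance of a network's gradients is typically singular. Nor is it enough to observe that, for large $n$, the algorithm is close to gradient descent on the error to $q^*$. An arbitrarily small perturbation of a non-convex gradient flow can cycle.

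Our contributions are the following:

- A Lyapunov function for multi $Q$-learning, which measures the position of the current regression loss among a family of moving critical levels.
- An explicit sufficient depth, of order $kL/\log(1/\gamma)$ up to logarithms, containing neither a condition number nor $\mu_{\min}$.
- A counter-example showing that this order is necessary, even with random rewards and a fixed initialization.

## 2 Background

We consider a Markov decision problem (MDP) with finite state and action spaces $\mathcal X$ and $\mathcal A$, bounded rewards with means $r$, and discount $\gamma\in(0,1)$. We write $z=(x,a)$ and $m=|\mathcal X||\mathcal A|$, and treat functions of $z$ as vectors in $\mathbb R^m$. The Bellman operator is
$$(\mathbf Hq)(x,a)=r(x,a)+\gamma\,\mathbb E\big[\max_{a'}q(x',a')\big].$$
The multi-Bellman operator $\mathbf H^n$ fixes the optimal value $q^*$ and is $\gamma^n$-Lipschitz in the $\infty$-norm. Unmarked norms are Euclidean.

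We call the rewards **$\sigma$-random** if $r$ is uniform on an axis-parallel cube of side $2\sigma$ inside $[-1,1]^m$. The cube is arbitrary, as in smoothed analysis (Spielman and Teng, 2004).

### 2.1 Function approximation

A **network** is an acyclic circuit that computes $q_\omega\in\mathbb R^m$ from $\omega\in\mathbb R^k$ using real constants, sums, products and ReLU gates. It has $U$ ReLU gates, at most $L$ of them on any path. When each ReLU is replaced by zero or by the identity, every node becomes a polynomial in $\omega$. We let $d\ge1$ bound the degrees of these polynomials and set
$$\Delta=k(L+1)\log(k+m+U+d).$$

The parameters lie in the ball $W=\{\|\omega\|\le R\}$. On $W$, we assume
$$\|q_\omega\|_\infty\le B,\qquad \|q_\omega-q_{\omega'}\|_\infty\le G\|\omega-\omega'\|,$$
with $R,B,G\ge1$.

For example, take a multilayer perceptron with $k$ weights and $L\ge1$ hidden layers, evaluated on $m$ inputs of norm at most one. Then $\Delta=O(kL\log(km))$ and $\log(BG)=O(L\log(2R))$.

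**Gradients.** The *switching functions* are the inputs of the ReLU gates, together with $R^2-\|\omega\|^2$. Their signs in $\{-,0,+\}$ form a *pattern* $\pi$. Let $W_\pi$ be the set of points of $W$ with pattern $\pi$.

A superscript $\pi$ denotes the *frozen* circuit, in which ReLUs with sign $+$ become the identity and the others become zero. By induction over the gates, $W_\pi$ is the set where the frozen switching functions have signs $\pi$. On $W_\pi$, backpropagation returns $\nabla q_\omega:=\nabla q^\pi_\omega$.

**Regression.** For a target $y\in\mathbb R^m$ and a distribution $\mu$ of full support, define
$$\ell(\omega,y)=\tfrac12\sum_z\mu(z)\big(q_\omega(z)-y(z)\big)^2,$$
$$D(\omega,y)=\operatorname{conv}\{\nabla_\omega\ell^\pi(\omega,y):\omega\in\overline{W_\pi}\}+\mathcal N_W(\omega),$$
where $\mathcal N_W$ is the normal cone. The map $D$ has convex values and closed graph. We call $\omega$ *stationary for $y$* if $0\in D(\omega,y)$.

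### 2.2 Multi $Q$-learning with a network

The update is
$$\omega_{t+1}=\operatorname{Proj}_W\Big[\omega_t+\alpha_t\nabla q_{\omega_t}(z_t)\big(\tau^n_{t+1}-q_{\omega_t}(z_t)\big)\Big],\tag{1}$$
where $\tau^n_{t+1}$ estimates $(\mathbf H^nq_{\omega_t})(z_t)$. Before projection, the expected step is a gradient step on $\ell(\cdot,y)$ at the moving target $y=\mathbf H^nq_{\omega_t}$.

## 3 Regular targets

We first study how the regression problem changes when its target moves. For $\omega\in W_\pi$, let $\mathcal T_\omega$ be the subspace orthogonal to $\nabla p^\pi(\omega)$ for every switching function $p$ that vanishes at $\omega$. The **slope** $s(\omega,y)$ is the norm of the projection of $\nabla_\omega\ell^\pi(\omega,y)$ onto $\mathcal T_\omega$.

**Lemma 1.** *Stationary points have slope zero. If $\omega(t)\in W$ and $y(t)$ are absolutely continuous and $\dot\omega\in-D(\omega,y)$, then, almost everywhere,*
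$$\|\dot\omega\|=s,\qquad \tfrac{d}{dt}\ell=-s^2+\nabla_y\ell\cdot\dot y.$$

The lemma shows why the loss need not decrease. We have $\|\dot y\|_\infty\le\gamma^nGs$, so the second term can dominate $-s^2$ when $s$ is small, at any depth. We remove this term by comparing the loss with levels that move at nearly the same rate.

**Definition 1.** A target $y_0$ is **$(C,\varepsilon)$-regular** if, on the cube $\|y-y_0\|_\infty<\varepsilon$, there are $C^1$ functions $c_0<\dots<c_J$, with $J\ge1$, and maps $f_0,\dots,f_J$ into $\mathbb R^m$ such that the following hold for all $\omega\in W$.

1. We have $c_0(y)\le\ell(\omega,y)\le c_J(y)$. If $\ell=(1-\lambda)c_j+\lambda c_{j+1}$ with $\lambda\in[0,1]$, then
$$\big\|\nabla_y\ell-(1-\lambda)\nabla c_j-\lambda\nabla c_{j+1}\big\|_1\le C\,s(\omega,y).$$
2. If $s(\omega,y)=0$, then $\ell(\omega,y)=c_j(y)$ and $q_\omega=f_j(y)$ for some $j$.
3. Each $f_j$ is $C$-Lipschitz in the $\infty$-norm.

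The next result is the main technical step. All constants in $O(\cdot)$ are absolute.

**Proposition 1.** *Let $y_0$ be uniform in a Euclidean ball of radius $\rho$, and let $\eta\in(0,1)$. With probability at least $1-\eta$, the target $y_0$ is $(C,\varepsilon)$-regular with*
$$C=e^{O(\Delta)}\frac{R+B}{\rho\eta},\qquad \varepsilon=e^{-O(\Delta)}\rho\eta.$$

**Corollary 1.** *For $\sigma$-random rewards, $q^*$ satisfies the same conclusion with $\rho\eta$ replaced by $\sigma\eta^2$.*

These constants do not depend on $\mu$, or on how flat or degenerate the loss is. Consecutive levels may be arbitrarily close to each other.

## 4 A sufficient depth

We make the following assumptions.

**Assumption 1.** Each $z_t$ is drawn from $\mu$, independently of the past.

**Assumption 2.** The learning rates are deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

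**Assumption 3.** The targets are uniformly bounded. Given $z_t$ and the past, $\tau^n_{t+1}$ has mean $(\mathbf H^nq_{\omega_t})(z_t)$.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Fix a network, the transitions, $\mu$ and $\eta\in(0,1)$, and let the rewards be $\sigma$-random. Set*
$$N=\frac{c}{\log(1/\gamma)}\left(\Delta+\log\frac{RBG}{\sigma\eta(1-\gamma)}\right).$$
*With probability at least $1-\eta$ over the rewards, the following holds for every $n\ge N$ and every $\omega_0\in W$. Under Assumptions 1–3, $q_{\omega_t}$ converges almost surely to some $q_\infty$. Every limit point of $\omega_t$ is stationary for the target $\mathbf H^nq_\infty$, and*
$$\|\mathbf H^nq_\infty-q^*\|_\infty\le\gamma^n\Big(B+\frac1{1-\gamma}\Big).$$

Since $D$ has closed graph, the limit points approach the stationary set of supervised regression onto $q^*$ as $n$ grows. The dependence on $\sigma$ is logarithmic, so a perturbation of size $e^{-\Delta}$ does not change the order of the depth.

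Assumption 3 holds when the inner expectations of $\mathbf H^n$ are computed from a model. Carvalho et al. instead simulate one outcome per action along a tree and maximize over action sequences. That target satisfies Assumption 3 if the MDP is deterministic or has one action. In general it does not, because it exchanges maxima with expectations. The next result covers this case too, by moving the randomness from the rewards into the algorithm.

**Corollary 2.** *Fix any MDP, $\sigma\in(0,1]$ and $n\ge N$. Draw $\xi$ once, uniformly from the centered ball of radius $\sigma$ in $\mathbb R^m$. Run (1) with the sampled tree target plus $\xi(z_t)$, under Assumptions 1 and 2. With probability at least $1-\eta$ over $\xi$, the sequence $q_{\omega_t}$ converges almost surely.*

We close the section with a sketch of the proof of Theorem 1. The details are in the appendix.

*Proof sketch.* By Corollary 1, $q^*$ is regular. For $n\ge N$, every target $y=\mathbf H^nq_\omega$ lies in its cube. Define
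$$V(\omega)=j+\lambda\quad\text{when}\quad \ell(\omega,y)=(1-\lambda)c_j(y)+\lambda c_{j+1}(y),\quad\lambda\in[0,1].\tag{2}$$
Along the mean dynamics, Lemma 1 and regularity give
$$(c_{j+1}-c_j)\,\dot V\le-s^2+CG\gamma^ns^2\le-s^2/2.$$
Thus $V$ is a Lyapunov function, and it is an integer at every equilibrium. All limit points therefore share one level $j$. Their value functions solve $q=f_j(\mathbf H^nq)$, which has at most one solution because $C\gamma^n<1$. ∎

## 5 A counter-example

We now show that the product $kL$ cannot be avoided.

**Theorem 2.** *Let $\gamma\in(0,1)$ and let $h,b\ge1$ be integers. There are a deterministic MDP with seven states and one action, and a network with*
$$k=4h+3,\quad L=b+3,\quad d=3,\quad U=O(kL),\quad \log(RBG)=O(L+\log k),$$
*for which the following holds. Let $\mu$ be uniform and let $r$ be uniform on $[0,1-\gamma]^7$. With probability at least $9/10$ over $r$, for every $\|\omega_0\|\le1$ and every*
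$$1\le n\le\frac{(hb-1)\log2}{\log(1/\gamma)},$$
*the sequence $q_{\omega_t}$ fails to converge with probability at least $9/10$, provided Assumptions 1–3 hold and $\sum_t\alpha_t^2$ is sufficiently small.*

For this family and fixed $\eta$, Theorem 1 gives convergence at depth
$$O\Big(kL\log(kL)+\log\tfrac1{1-\gamma}\Big)\Big/\log(1/\gamma).$$
The two bounds therefore agree up to logarithmic terms.

The network can represent a circle of value functions. Bootstrapping exerts a force of order $\gamma^n$ along the circle. If the circle is centered at $q^*$ to within that order, the force produces permanent rotation.

Since $q^*$ is random, the network must first find this center. It learns $q^*$ in $h$ stages, each of which stores $b$ further bits on a flat step of a deep staircase. It then activates a circle whose center is accurate to $2^{-hb}$.

## 6 Related work

### 6.1 Convergence results

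**Linear function approximation.** Our question starts from the depth bound of Carvalho et al. (2023). Lim and Lee (2025) give sufficient horizons for linear off-policy evaluation. Both rely on linearity of the approximation space.

**Non-linear function approximation.** The closest result is that of Brandfonbrener and Bruna (2020). They prove convergence of the on-policy multi-step TD differential equation when the horizon is large relative to the logarithm of the tangent kernel's condition number. Their conclusion is convergence to the true value function, but their hypothesis requires at least as many parameters as states and an everywhere full-rank Jacobian. Theorem 1 treats the sampled, off-policy control algorithm without these requirements.

Other guarantees assume reversible transitions (Ollivier, 2018) or very wide networks (Cai et al., 2019; Xu and Gu, 2020). We know of no earlier upper or lower bound on the lookahead depth in terms of the size of a general network. The rotation in Theorem 2 is the mechanism behind the spiral of Tsitsiklis and Van Roy (1997), whose approximator is built around one known value function.

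**Moving targets.** Weak feedback preserves convergence for strongly convex losses (Perdomo et al., 2020). For non-convex losses, general perturbation results give approximate stationarity (Li and Wai, 2024; Bolte et al., 2024). This does not exclude the oscillation in Theorem 2.

### 6.2 Techniques

The inequality in Definition 1 is modeled on the strict Thom condition of stratification theory (see Loi, 1998). Bounding near-critical values by the length of a selected curve follows Yomdin (1983) and Kurdyka (1998). Proposition 1 adds interpolated levels whose regularity is bounded by the size of the network, uniformly in its coefficients.

We use the stochastic approximation theorem of Davis et al. (2020) and the view of backpropagation of Bolte and Pauwels (2020). The count of activation patterns is that of Bartlett et al. (1998, 2019), which explains why $\Delta$ resembles their VC-dimension bound. The staircase uses folding as in Telgarsky (2016). The tie-breaking argument in Corollary 1 follows the isolation lemma (Mulmuley et al., 1987).

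## 7 Conclusion

For bounded ReLU networks, the worst-case lookahead needed to stabilize multi $Q$-learning is governed by the number of trainable parameters times the number of layers. Beyond that depth, the mean dynamics are a descent method for the function (2).

### 7.1 Limitations

Theorem 1 gives convergence of the value function and stationarity of the limit points. It does not give convergence of the parameters, global optimality or a rate. It requires projection onto a ball and a fixed sampling distribution. With several actions, a full tree of depth $N$ is exponentially expensive.

The network of Theorem 2 has fixed weights and product gates. Tightness is thus proved for the class of Section 2.1, and not for perceptrons in which every weight is trained.

### 7.2 Future work

It remains to close the logarithmic gap and to decide whether fully trained perceptrons need less lookahead. The counter-example also uses very fine numerical precision, so it would be useful to know how quantization changes the required depth.

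## References

- Aubin, J.-P. and Cellina, A. (1984). *Differential Inclusions*. Springer.
- Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*.
- Bartlett, P., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*.
- Basu, S. and Lerario, A. (2021). Hausdorff approximations and volume of tubes of singular algebraic sets. arXiv:2104.05053.
- Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.
- Bolte, J., Le, T., Moulines, É. and Pauwels, E. (2024). Inexact subgradient methods for semialgebraic functions. Preprint.
- Bolte, J. and Pauwels, E. (2020). A mathematical model for automatic differentiation in machine learning. *NeurIPS*.
- Brandfonbrener, D. and Bruna, J. (2020). Geometric insights into the convergence of nonlinear TD learning. *ICLR*.
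- Cai, Q., Yang, Z., Lee, J. and Wang, Z. (2019). Neural temporal-difference learning converges to global optima. *NeurIPS*.
- Carvalho, D., Santos, P. and Melo, F. (2023). Multi-Bellman operator for convergence of $Q$-learning with linear function approximation. arXiv:2309.16819.
- Davis, D., Drusvyatskiy, D., Kakade, S. and Lee, J. (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*
- Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*.
- Li, Q. and Wai, H.-T. (2024). Stochastic optimization schemes for performative prediction with nonconvex loss. arXiv:2405.17922.
- Lim, H.-D. and Lee, D. (2025). Analysis of multi-step off-policy methods with linear function approximation. arXiv:2502.08941.
- Loi, T. L. (1998). Verdier and strict Thom stratifications in o-minimal structures. *Illinois J. Math.*
- Mulmuley, K., Vazirani, U. and Vazirani, V. (1987). Matching is as easy as matrix inversion. *Combinatorica*.
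- Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. Preprint.
- Perdomo, J., Zrnic, T., Mendler-Dünner, C. and Hardt, M. (2020). Performative prediction. *ICML*.
- Spielman, D. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM*.
- Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.
- Tsitsiklis, J. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*.
- Xu, P. and Gu, Q. (2020). A finite-time analysis of $Q$-learning with neural network function approximation. *ICML*.
- Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*

## A Appendix

Section A.1 states the results we cite. Sections A.2, A.3 and A.4 prove the results of Sections 3, 4 and 5.

### A.1 Background

#### Stochastic approximation

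The following is a special case of Davis et al. (2020, Theorem 3.2).

**Theorem 0.** *Let $F$ be a convex-valued map on $W$. Let $\omega_{t+1}=\omega_t+\alpha_t(Y_t+M_t)$ be a sequence in $W$, with learning rates as in Assumption 2. Suppose that:*

1. *$Y_t$ is bounded and $\sum_t\alpha_tM_t$ converges;*
2. *$\operatorname{dist}(Y_t,F(\omega))\to0$ along any subsequence on which $\omega_t\to\omega$;*
3. *a continuous function $V$ takes finitely many values on $\{\omega:0\in F(\omega)\}$, is non-increasing along solutions of $\dot\omega\in F(\omega)$, and is non-constant along solutions starting outside that set.*

*Then $V(\omega_t)$ converges, and every limit point $\omega$ satisfies $0\in F(\omega)$.*

#### Real algebraic geometry

A *cell* of a finite family of real polynomials is a connected component of a set on which all members have prescribed signs. The first three facts are in Basu et al. (2006), in Chapter 7, Section 14.1, and Sections 5.1 and 11.1, respectively. The bounds do not depend on the coefficients or on the dimension of $y$.

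**(F1) Sign patterns.** Any $M$ polynomials of degree at most $d$ in $k$ variables attain at most $(2Md)^{O(k)}$ sign vectors.

**(F2) Block elimination.** Take $M$ polynomials of degree at most $d$ in $(x,y)$, with $x\in\mathbb R^k$. There is a family of $(2Md)^{O(k)}$ polynomials in $y$, of degree $(2d)^{O(k)}$, on each of whose cells the set of sign vectors attained as $x$ varies is constant.

**(F3) Cylindrical decomposition.** Take $M\ge2$ polynomials of degree at most $M$ in $(y,u)$, with $u$ scalar. There is a family of $M^{O(1)}$ polynomials in $y$, of degree $M^{O(1)}$, with the following property. Over each of its cells, every original polynomial either vanishes identically or has finitely many real roots in $u$. Together these roots form disjoint graphs of continuous functions, with constant multiplicities.

Over an open cell these functions are analytic, because each is a simple root of a suitable $u$-derivative.

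**(F4) Tubes** (Basu and Lerario, 2021, Theorem 1.1). Let $Z\subset\mathbb R^m$ be the zero set of a nonzero polynomial of degree at most $M$, and let $y$ be uniform in a ball of radius $\rho$. If $\varepsilon\le\rho/((4M+1)m)$, then
$$\mathbb P(\operatorname{dist}(y,Z)\le\varepsilon)\le16e\,mM\varepsilon/\rho.$$

### A.2 Regular targets

**Proof of Lemma 1.** Let $\omega\in W_\pi\cap\overline{W_{\pi'}}$ and $v\in\mathcal T_\omega$. By continuity, each node has the same value at $\omega$ in the two frozen circuits, and the patterns agree wherever $\pi$ is nonzero.

By induction, each node also has the same derivative along $v$. For sums, products and ReLUs with nonzero input, this is the chain rule. If a ReLU input $p$ vanishes, then $\nabla p^{\pi'}\cdot v=\nabla p^\pi\cdot v=0$, so both outputs have derivative zero.

The normal cone is orthogonal to $\mathcal T_\omega$. Hence all elements of $D(\omega,y)$ have the same projection onto $\mathcal T_\omega$. This proves the first claim.

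Almost every time $t$ is a point of differentiability and a non-isolated point of the set $\{t':\omega(t')\in W_\pi\}$ containing it. Differentiating the vanishing switching functions along this set gives $\dot\omega\in\mathcal T_\omega$. Thus $-\dot\omega$ equals the common projection. Differentiating $\ell=\ell^\pi$ along the same set gives the formula. ∎

#### Simple sets

From now on, $\kappa$ denotes a quantity $e^{O(\Delta)}$ that may grow from line to line. In particular, $k,m\le\kappa$. A set is **simple** if it is a union of cells of a family of at most $\kappa$ polynomials of degree at most $\kappa$. A function is simple if its graph is. We use four properties.

- Boolean combinations of $\kappa$ simple sets, and affine preimages of simple sets, are simple. To see this, merge or pull back the families.
- The projection of a simple set along one scalar variable is simple. Indeed, each graph in (F3), and each band between graphs, lies in one cell of the original family. Thus formulas with boundedly many scalar quantifiers preserve simplicity. This covers infima and derivatives in one coordinate.
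- The boundary of a simple set lies in the zero set of a nonzero polynomial of degree at most $\kappa$, namely the product of the nonzero members of its family.
- From a simple set whose fibers lie in a space of bounded dimension, we can choose a point in each nonempty fiber, with simple coordinates. Proceed one coordinate at a time, using the leftmost component. Take its midpoint if it is bounded, the point at distance one from its endpoint if it is a half-line, and zero otherwise.

We nest only a bounded number of these operations, so the constant in $e^{O(\Delta)}$ remains absolute.

**Lemma 2.** *Let $g$ be a simple function on a subset of $\mathbb R$.*

1. *Apart from $\kappa$ points, its domain consists of at most $\kappa$ open intervals, on each of which $g$ is analytic and either constant or strictly monotone. In particular, $\int|g'|\le\kappa\sup|g|$.*
2. *If $g>0$, the set $\{|g'|>Cg\}$ has measure at most $\kappa/C$.*

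*Proof.* For the first part, apply (F3) to the graph, and then subdivide according to the sign of the simple function $g'$.

The set in the second part has at most $\kappa$ components. It suffices to bound the length of a compact interval $I$ inside it on which $g$ is analytic. The graph of $g$ has empty interior, so it lies in its own boundary. Hence
$$\sum_{i=0}^Ma_i(t)g(t)^i=0$$
for polynomials $a_i$ of degree at most $M\le\kappa$, not all zero.

The nonzero $a_i$ have at most $M(M+1)$ complex roots in total. Cut $I$ into $M(M+1)+1$ equal parts, and choose a part whose interior contains the real part of no root. Let $I'$ be its middle third. On $I'$, the distance to each root varies by a factor of at most two. Each nonzero $|a_i|$ is therefore positive there and varies by a factor of at most $2^M$.

At each $t\in I'$, the two largest terms of the vanishing sum differ in modulus by a factor of at most $M$. Thus $\log g(t)$ lies in one of at most $(M+1)^2$ fixed intervals of length at most $4M$. Since $\log g$ moves monotonically with speed above $C$, we get $C|I'|\le4M(M+1)^2$. Hence $|I|\le\kappa/C$. ∎

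#### Eliminating the parameters

Write $\partial_z$ for the derivative in $y(z)$, and $\mathbf 1_z$ for the corresponding basis vector. Define
$$\mathcal P_z=\big\{(y,u,e,v):\ \exists\,\omega\in W\text{ with }\ \ell(\omega,y)=u,\ \ \partial_z\ell(\omega,y)=e,\ \ s(\omega,y)\le v\big\}.$$

This set is simple. First, applying (F1) one ReLU layer at a time shows that at most $\kappa$ patterns occur. Second, on $W_\pi$ the condition $s\le v$ means that
$$\Big\|\nabla_\omega\ell^\pi+\sum_{p\in E}\nu_p\nabla p^\pi\Big\|\le v$$
for some multipliers $\nu$ and some set $E$ of at most $k$ switching functions that are zero in $\pi$.

There are at most $\kappa$ pairs $(\pi,E)$. Each gives a system of $U+O(1)$ polynomial conditions of degree $O(d)$, with at most $2k$ quantified variables $(\omega,\nu)$. Now apply (F2).

**Lemma 3.** *Let $y(t)=y_0+\iota t\mathbf 1_z$, with $\iota\in\{0,1\}$. Let $u,e,v$ be simple functions on $I\subset\mathbb R$ such that $(y(t),u(t),e(t),v(t))\in\mathcal P_z$. Then*
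$$\big|\{t\in I:|u'-\iota e|>Cv\}\big|\le\kappa R/C.$$

*Proof.* Fix $(\pi,E)$ and $\epsilon>0$. Strengthen the corresponding system by requiring $\|\nu\|\le1/\epsilon$, and by requiring each nonzero switching function to have modulus at least $\epsilon$. Let $S_t$ be the compact set of $\omega$ that solve the strengthened system at $t$.

The sets $I_\epsilon=\{t\in I:S_t\ne\emptyset\}$ increase as $\epsilon\downarrow0$. Over all $\epsilon$ and the at most $\kappa$ pairs $(\pi,E)$, they cover $I$. It therefore suffices to prove the bound on $I_\epsilon$, uniformly in $\epsilon$.

The support function $\Phi(t,w)=\max_{\omega\in S_t}w\cdot\omega$ is convex in $w$, hence differentiable for almost every $w$. By Fubini's theorem, fix a $w$ at which it is differentiable for almost every $t\in I_\epsilon$. At these times $\omega(t)=\nabla_w\Phi(t,w)$ is the unique maximizer, so $\omega(t)\in S_t$.

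Each coordinate $\omega_i(t)$ is simple. Indeed, append the equation $(w+\zeta\mathbf 1_i)\cdot\omega=\chi$ to the system, and eliminate $(\omega,\nu)$ by (F2), keeping $y,u,e,v,\zeta,\chi$ free. Then substitute the given functions of $t$, maximize over $\chi$, and differentiate at $\zeta=0$. These last steps use boundedly many scalar quantifiers.

By Lemma 2, $\omega(t)$ is piecewise smooth with $\int\|\omega'\|\le\kappa R$. It stays in $W_\pi$, so $\omega'\in\mathcal T_\omega$. Therefore
$$|u'-\iota e|=|\nabla_\omega\ell^\pi\cdot\omega'|\le v\|\omega'\|.$$
On the set in the statement, this forces $\|\omega'\|>C$ almost everywhere. Markov's inequality concludes the proof. ∎

#### The levels

For $u$ in the compact interval $\ell(W,y)$, let
$$\underline s_y(u)=\inf\{s(\omega,y):\ell(\omega,y)=u\}.$$
Let $\Gamma_y$ consist of $-1$, the endpoints of that interval, and the interior points having no neighborhood on which $\underline s_y$ is constant or strictly monotone. The set $\Gamma=\{(y,u):u\in\Gamma_y\}$ is simple, and its fibers are finite by Lemma 2.

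**Lemma 4.** *For all $\omega$ and $y$, we have $\operatorname{dist}(\ell(\omega,y),\Gamma_y)\le\kappa R\,s(\omega,y)$.*

*Proof.* Suppose $u_0=\ell(\omega,y)$ lies strictly between consecutive points of $\Gamma_y$. The function $\underline s_y$ is monotone between them. Thus $\underline s_y\le s(\omega,y)$ on an open interval $I$ joining $u_0$ to one of them.

Fix $v>s(\omega,y)$. For $t\in I$, choose a simple $e(t)$ with $(y,t,e(t),v)\in\mathcal P_z$. Lemma 3, with $\iota=0$, $u(t)=t$ and $C=1/(2v)$, gives $|I|\le2\kappa Rv$. Let $v\downarrow s(\omega,y)$. ∎

**Proof of Proposition 1.** By (F3), there is a zero set $\Sigma$ of a nonzero polynomial of degree at most $\kappa$ such that, over each component of $\mathbb R^m\setminus\Sigma$, the set $\Gamma$ is a union of analytic graphs $-1=c_0<\dots<c_J$. Put
$$\tilde f_{j,z}(y)=y(z)-\partial_zc_j(y)/\mu(z).$$

Fix $C_0>0$. Call $y\notin\Sigma$ *bad in direction $z$* if one of the following holds.

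(i) For some $j<J$, $\lambda\in[0,1]$, $e$ and $v$, we have $(y,(1-\lambda)c_j+\lambda c_{j+1},e,v)\in\mathcal P_z$ and
$$|e-(1-\lambda)\partial_zc_j-\lambda\partial_zc_{j+1}|>C_0v.$$

(ii) For some $j$ and $z'$, we have $|\tilde f_{j,z'}|\le B$ and $|\partial_z\tilde f_{j,z'}|>C_0$.

The bad set is simple. A branch $c_j$ is specified by quantifying over its value in $\Gamma_y$, and its first and second partial derivatives need boundedly many scalar quantifiers.

*Step 1: the bad set is short on each line in direction $z$.* Parameterize such a line by $t$. Where (i) holds, choose simple witnesses $c_-=c_j$, $c_+=c_{j+1}$, $\lambda$, $e$ and $v$. Set $u=(1-\lambda)c_-+\lambda c_+$. Apart from finitely many points, these functions are smooth and $c_\pm$ follow fixed branches locally. Differentiating $u$ and using (i) gives
$$C_0v<|u'-e|+|\lambda'|(c_+-c_-).$$

By Lemma 3, the first term exceeds $C_0v/2$ on a set of measure at most $\kappa R/C_0$. Elsewhere the second term exceeds $C_0v/2$. There $\lambda'\ne0$, so $0<\lambda<1$. Lemma 4 gives
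$$\lambda(1-\lambda)(c_+-c_-)\le\operatorname{dist}(u,\Gamma_y)\le\kappa Rv.$$
Hence $g=\lambda/(1-\lambda)$ satisfies
$$\frac{|g'|}{g}=\frac{|\lambda'|}{\lambda(1-\lambda)}>\frac{C_0}{2\kappa R}.$$
By Lemma 2, this also happens on a set of measure at most $\kappa R/C_0$.

For (ii), fix $z'$ and choose a witnessing branch. This gives a simple function bounded by $B$ whose derivative exceeds $C_0$ in modulus. By Lemma 2, its domain has measure at most $\kappa B/C_0$. Altogether, the bad points on the line have measure at most $\kappa(R+B)/C_0$.

*Step 2: a random cube avoids the bad set.* Let $\mathcal B$ be the union of the bad sets over all $z$. The volume of a central section of a ball of radius $\rho$ is at most $m/\rho$ times the volume of the ball. By Fubini's theorem,
$$\mathbb P(y_0\in\mathcal B)\le\frac{\kappa(R+B)}{C_0\rho}.$$
Choose $C_0$ to make the right-hand side equal to $\eta/2$.

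The set $\Sigma\cup\partial\mathcal B$ lies in the zero set of a nonzero polynomial of degree at most $\kappa$. By (F4), with $\varepsilon=\rho\eta/\kappa$ for a large enough $\kappa$, the point $y_0$ is within $\sqrt m\,\varepsilon$ of it with probability at most $\eta/2$. Outside these two events, the cube of radius $\varepsilon$ about $y_0$ misses $\Sigma\cup\mathcal B$.

*Step 3: the center of such a cube is regular.* Take $C=mC_0$, and let $f_j$ be $(\tilde f_{j,z})_z$ clipped to $[-B,B]^m$. Failure of (i) gives property 1 of Definition 1. Failure of (ii) gives property 3, by integration along coordinate segments.

If $s=0$, Lemma 4 gives $\ell=c_j$ for some $j$. Property 1 then gives
$$\partial_zc_j=\partial_z\ell=\mu(z)\big(y(z)-q_\omega(z)\big).$$
Thus $q_\omega=f_j(y)$, which is property 2. ∎

**Proof of Corollary 1.** The map $r\mapsto q^*$ is a bijection, with piecewise linear inverse
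$$\Psi(q)(x,a)=q(x,a)-\gamma\,\mathbb E\big[\max_{a'}q(x',a')\big].$$
Set $\rho=\sigma\eta/(6m)$. Call $q$ *safe* if two conditions hold:

- $\Psi(q)$ is at $\infty$-distance more than $2\rho$ from the complement of the reward cube;
- at each state, the best action under $q$ beats all others by more than $2\rho$.

The first condition fails for $q^*$ with probability at most $2m\rho/\sigma$.

If the second fails, some pair $(x,a)$ is within $2\rho$ of optimal while another action at $x$ is optimal. Deleting $(x,a)$ then leaves the optimal state values unchanged. If $v^-$ denotes those values after deletion, we have
$$r(x,a)+\gamma\,\mathbb E[v^-(x')]-v^-(x)\in[-2\rho,0].$$
Since $v^-$ does not depend on $r(x,a)$, this has probability at most $\rho/\sigma$. So $q^*$ is unsafe with probability at most $3m\rho/\sigma=\eta/2$.

On the ball of radius $\rho$ about a safe point, $\Psi$ is linear and takes values in the reward cube. The density of $q^*$ is therefore constant on that ball. Let $\xi$ be independent and uniform on the centered ball of radius $\rho$. Then $q^*$ and $q^*+\xi$ have the same density at safe points. Apply Proposition 1 to $q^*+\xi$, conditionally on $q^*$ and with failure probability $\eta/2$. ∎

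### A.3 A sufficient depth

**Lemma 5.** *Let $y_0$ be $(C,\varepsilon)$-regular. Let $\mathbf T$ be $\delta$-Lipschitz in the $\infty$-norm, with $CG\delta\le1/2$ and $\|\mathbf Tq_\omega-y_0\|_\infty<\varepsilon$ on $W$. Suppose Assumptions 1–3 hold with $\mathbf T$ in place of $\mathbf H^n$. Then, almost surely, $q_{\omega_t}$ converges to some $q_\infty$, and every limit point of $\omega_t$ is stationary for $\mathbf Tq_\infty$.*

*Proof.* Put $y(\omega)=\mathbf Tq_\omega$ and $F(\omega)=-D(\omega,y(\omega))$. We check the conditions of Theorem 0.

Let $X_t$ be the bounded vector multiplying $\alpha_t$ in (1), and let $\bar X_t$ be its conditional mean given the past. Then $\bar X_t=-\nabla_\omega\ell^\pi(\omega_t,y(\omega_t))$, where $\pi$ is the pattern of $\omega_t$. The projection subtracts $\alpha_t\nu_t$, with $\nu_t\in\mathcal N_W(\omega_{t+1})$ and $\|\nu_t\|\le\|X_t\|$. Set $Y_t=\bar X_t-\nu_t$ and $M_t=X_t-\bar X_t$.

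The martingale $\sum\alpha_tM_t$ is bounded in $L^2$, so condition 1 holds almost surely. If $\omega_t\to\omega$ along a subsequence, then $\omega_{t+1}\to\omega$ along it too. Every cluster point of $Y_t$ along that subsequence thus lies in $F(\omega)$. This is condition 2.

Define $V$ by (2), with $y=y(\omega)$. It is the sum over $j<J$ of $(\ell-c_j)/(c_{j+1}-c_j)$ clipped to $[0,1]$, so it is Lipschitz on $W$. Along a solution, differentiate the identity in (2) on the set of times where $V\in[j,j+1]$. Lemma 1 and property 1 give, almost everywhere,
$$(c_{j+1}-c_j)\dot V=-s^2+\big(\nabla_y\ell-(1-\lambda)\nabla c_j-\lambda\nabla c_{j+1}\big)\cdot\dot y\le-s^2+Cs\cdot\delta Gs\le-\tfrac12\|\dot\omega\|^2.$$
A solution starting where $0\notin F$ is not constant, so $V$ is not constant along it. Where $0\in F$, the slope is zero and $V\in\{0,\dots,J\}$. This is condition 3.

By Theorem 0, any two limit points $\omega,\omega'$ are equilibria with a common value $V=j$. By properties 2 and 3,
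$$\|q_\omega-q_{\omega'}\|_\infty=\|f_j(\mathbf Tq_\omega)-f_j(\mathbf Tq_{\omega'})\|_\infty\le\tfrac12\|q_\omega-q_{\omega'}\|_\infty.$$
Thus $q_\omega=q_{\omega'}$, and compactness of $W$ gives convergence. ∎

**Proof of Theorem 1.** Take $C$ and $\varepsilon$ from Corollary 1. For $\omega\in W$,
$$\|\mathbf H^nq_\omega-q^*\|_\infty\le\gamma^n\big(B+(1-\gamma)^{-1}\big).$$
If $c$ is large enough and $n\ge N$, this is less than $\varepsilon$, and $CG\gamma^n\le1/2$. Apply Lemma 5 with $\mathbf T=\mathbf H^n$ and $y_0=q^*$. ∎

**Proof of Corollary 2.** For a fixed sampled tree, the target is a maximum over paths of a reward sum plus $\gamma^n$ times a value of $q$. Its mean plus $\xi$ therefore defines a $\gamma^n$-Lipschitz map $\mathbf T$. The point $y_0=\mathbf T0$ is uniform in a ball of radius $\sigma$, and $\|\mathbf Tq_\omega-y_0\|_\infty\le\gamma^nB$. Apply Proposition 1 and Lemma 5. ∎

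### A.4 The counter-example

This section proves Theorem 2.

**The MDP.** States 3, 4 and 7 are absorbing. The other transitions are $1\to3$, $2\to4$, $5\to7$ and $6\to7$. The transition matrix satisfies $P^n=P$. With $\delta=\gamma^n$, we have
$$\mathbf H^nq=q^*+\delta P(q-q^*),\qquad 2^{1-hb}\le\delta\le\gamma.$$

We also have $q^*\in[0,1]^7$. The values $q^*(3)$ and $q^*(4)$ are uniform on $[0,1]$. The densities of $q^*(1)$ and $q^*(2)$ are at most $\min\{1/\gamma,1/(1-\gamma)\}\le2$.

Put $\zeta=1/(1000h)$. By a union bound, with probability at least $1-96h\zeta>9/10$,
$$\operatorname{dist}\big(2^{jb}q^*(i),\tfrac12\mathbb Z\big)>3\zeta\qquad(1\le i\le4,\ 1\le j\le h).\tag{3}$$
Fix a reward satisfying (3).

**The staircase.** Define $\Lambda$ by applying, in order, $x\mapsto|x|$, the maps $x\mapsto|x-2^i|$ for $i=b,\dots,0$, and $x\mapsto\frac12-|x-\frac12|$. Since $|x|=2\operatorname{relu}(x)-x$, this takes $b+3$ ReLU layers. The function $\Lambda$ is 1-Lipschitz and equals $\operatorname{dist}(x,\mathbb Z)$ for $|x|\le2^{b+1}$. Put
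$$\psi(\beta)=\beta-2^{-b}\Lambda(2^b\beta)\,\frac{\Lambda(2^b\beta+\zeta)-\Lambda(2^b\beta)}{\zeta}.$$
Suppose $|\beta|<3/2$ and $\operatorname{dist}(2^b\beta,\frac12\mathbb Z)>\zeta$. Then no ReLU input vanishes, and $\psi(\beta)$ is the multiple of $2^{-b}$ nearest to $\beta$. We call the components of this set *plateaus*.

Apply $\psi$ coordinatewise, and define
$$y_1=(q^*(1),\dots,q^*(4)),\qquad y_{j+1}=2^b\big(y_j-\psi(y_j)\big).$$
By induction and (3), we have $2^by_j\equiv2^{jb}y_1$ modulo $\mathbb Z^4$ and $\|y_{j+1}\|_\infty\le1/2$ for $j\le h$. In particular, each point within $3\zeta2^{-b}$ of a coordinate of $y_j$ lies on the same plateau as that coordinate. Moreover,
$$y_1=\sum_{i<j}2^{-(i-1)b}\psi(y_i)+2^{-(j-1)b}y_j\qquad(j\le h+1).\tag{4}$$

**The network.** The parameters are $\beta_1,\dots,\beta_h\in\mathbb R^4$, $\tilde w\in\mathbb R^2$ and a clock $\theta\in\mathbb R$. Take $R=30h$ and write $w=\tilde w+(4,0)$. Set $g_0=1$ and
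$$g_j=\operatorname{relu}(\theta-2j)-\operatorname{relu}(\theta-2j-1),$$
$$A=\sum_{j=1}^h2^{-(j-1)b}\big[(g_{j-1}-g_j)\beta_j+g_j\psi(\beta_j)\big].$$
The outputs are
$$(q_\omega(1),\dots,q_\omega(4))=A+g_h\,(w_1,w_2,-w_2,w_1),$$
$$q_\omega(5)=g_h(\|w\|^2-17),\qquad q_\omega(6)=\Theta(\theta),\qquad q_\omega(7)=0.$$

The function $\Theta$ is affine plus a linear combination of the gates $\operatorname{relu}(\theta-i)$, $i=2,\dots,2h+2$. It equals 3 for $\theta\ge2h+2$. Below that point, it has slope $-K$ on each *switch* $[2j,2j+1]$, $1\le j\le h$, and slope $-\epsilon$ elsewhere. We fix $\epsilon\in(0,1]$ below, independently of $r$, $n$ and $\omega_0$.

The contribution of states 1–5 to $7\dot\omega$ has norm at most some $K_0=(2^bh)^{O(1)}$, independently of $\Theta$. Take $K=K_02^b/\zeta$. The size bounds in Theorem 2 now follow from the formulas.

**The mean dynamics find the center.** Consider any solution of $\dot\omega\in F(\omega)$ starting in the unit ball. The temporal-difference error at state 6 lies in $[-\Theta-1,-2]$.

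On a switch, $7\dot\theta\ge2K-K_0\ge K$. The other parameters therefore move by at most $K_0/K=\zeta2^{-b}$ during each switch. Off the switches, and below $2h+2$,
$$2\epsilon\le7\dot\theta\le(\Theta+1)\epsilon.$$
The clock speed is positive on both sides of every endpoint of a switch, so these points are crossed without delay.

Let *stage $j$* be the period immediately before switch $j$. Suppose that, for all $i<j$, the vector $\beta_i$ lies on the plateaus of $y_i$. During stage $j$, only $\theta$ and $\beta_j$ move. By (4),
$$7\dot\beta_j=-4^{-(j-1)b}(I-\delta P)(\beta_j-y_j),$$
where $P$ is restricted to states 1–4. The norm $\|\beta_j-y_j\|_\infty$ starts below 3 and decays exponentially, at rate at least $4^{-hb}(1-\gamma)/7$.

Choose $\epsilon$ so small that every stage lasts long enough to reduce this norm to $\zeta2^{-b}$. After switch $j$, it is at most $2\zeta2^{-b}$. Thus $\beta_j$ lies on the plateaus of $y_j$ and never moves again. This completes the induction.

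After the last switch, all $g_j$ equal one, $2.9\le\|w\|\le5.1$, and (4) gives $\|A-y_1\|_\infty\le2^{-hb-1}$.

**The rotation.** From then on, the mean update of $w$ is $\varphi(w)/7$. Substituting the outputs gives
$$\varphi(w)=-2(\|w\|^2-\varrho)\,w+\delta\,(-w_2,w_1)+\mathrm{err},\tag{5}$$
where
$$\varrho=16+\delta/2+q^*(5)-\delta q^*(7)\in[15,18],$$
and $\mathrm{err}$ is a constant vector with
$$\|\mathrm{err}\|\le2\sqrt2\,\|A-y_1\|_\infty<\delta.$$

The radial component of $\varphi$ is positive for $1\le\|w\|\le3$ and negative for $\|w\|\ge5$. The tangential component is at least $\delta\|w\|-\|\mathrm{err}\|$, so $\varphi$ has no zero with $\|w\|\ge1$. Throughout the trajectory $\|\omega\|\le25h<R$, so the constraint is inactive.

Let $\mathcal O$ be the open set on which $2h+1<\theta<2h+3$, $2<\|w\|<6$, and each $\beta_j$ lies on the plateaus of $y_j$. We have shown that there is a time $T$ at which every solution lies in a fixed compact subset of $\mathcal O$.

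**The sampled iterates reach $\mathcal O$.** Use the notation of Lemma 5, and let $\sum_t\alpha_t^2\to0$. Then $\sup_t\alpha_t\to0$, and Doob's inequality gives $\sup_t\|\sum_{i\le t}\alpha_iM_i\|\to0$ in probability.

Subtract this noise from the iterates and interpolate linearly. The resulting curves are uniformly Lipschitz, and their position–velocity pairs approach the graph of $F$. By the Arzelà–Ascoli theorem they are relatively compact on $[0,T]$. For a convex-valued map with closed graph, every uniform limit of such curves is a solution (Aubin and Cellina, 1984, Section 1.4). The iterates therefore enter $\mathcal O$ with probability tending to one.

**They do not converge.** After entering $\mathcal O$, the $\beta_j$ have zero gradient and stay fixed. The clock can only increase, and it stays below $2h+3$ for small learning rates. So (5) remains valid, and the projection is inactive, until $w$ leaves the annulus $1\le\|w\|\le7$.

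The function $\operatorname{dist}(\|w\|,[2,6])^2$ has a Lipschitz gradient near this annulus. On the annulus, its derivative along $\varphi$ is non-positive. Its expected increase in step $t$ is thus $O(\alpha_t^2)$. It starts at zero and exceeds one on exit, so the probability of ever exiting is $O(\sum_t\alpha_t^2)$.

Suppose $w_t$ never exits and $q_{\omega_t}$ converges. The first two outputs show that $w_t$ converges to some $\bar w$ in the annulus. Since the noise series converges almost surely, $\sum_t\alpha_t\varphi(w_t)$ converges as well. This contradicts $\varphi(\bar w)\ne0$ and $\sum_t\alpha_t=\infty$. Hence the probability of convergence tends to zero with $\sum_t\alpha_t^2$. ∎
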